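# Contextual Bandits with Knapsacks for a Conversion Model: the Minimax Regret against the Best Adaptive Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandits with knapsacks, the regret against the best adaptive policy is usually bounded through a linear relaxation. For a budget $B$, the value $\mathrm{OPT}$ of this relaxation may be out of reach by $\mathrm{OPT}/\sqrt B$, even when the model is known. We show that in the conversion model of Li and Stoltz (2022), a learner can get polynomially closer than this to the best adaptive policy within a single run. With $m$ features, polynomially many resources and a known context distribution, the minimax regret is
$$m\sqrt{\mathrm{OPT}}+\frac{\sqrt m\;\mathrm{OPT}^{3/4}}{B^{1/4}}+\frac{\mathrm{OPT}}{B},$$
up to logarithmic factors and capped at $\mathrm{OPT}$. This holds for all horizons, all $B\ge1$ and all $\mathrm{OPT}\ge1$. We also obtain matching bounds when the context distribution is unknown. The optimal strategy explores with time averages of optimistic dynamic programs, then commits to a pessimistic one. The lower bounds rest on combinatorial discrepancy. Beating $\mathrm{OPT}/\sqrt B$ in general is NP-hard, but our strategy reduces learning to planning with polynomial overhead.

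## 1 Introduction and Literature Review

We study contextual bandits with knapsacks [CBwK] in the conversion model of Li and Stoltz (2022). Customers arrive one at a time and receive offers. An accepted offer brings a known reward and consumes known amounts of $d$ resources, each available in quantity $B$. A declined offer brings and consumes nothing. We ask how much reward is lost by not knowing the probabilities of acceptance.

This loss is the regret against $V^\star$, the expected reward of the best adaptive policy that knows the model. Badanidiyuru et al. (2018) introduced bandits with knapsacks with this benchmark, and bounded it by the value $\mathrm{OPT}$ of a linear relaxation. In their general model the substitution costs nothing in the worst case, since their lower bound holds against $V^\star$. We show that in the conversion model it costs a polynomial factor, and we identify the correct rate.

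**Literature review on CBwK.** Over $T$ rounds, Agrawal and Devanur (2016) obtain a regret of order $(1+\mathrm{OPT}/B)\,m\sqrt T$ for linear models. Li and Stoltz (2022) obtain $(m+\mathrm{OPT}/B)\sqrt T$ for conversions when $B\gtrsim\sqrt T$, with an extra factor equal to the number of contexts when their distribution is unknown. They leave open the question of matching upper and lower bounds for given $T$, $B$ and $\mathrm{OPT}$. Later work deals with regression oracles (Han et al., 2023; Slivkins et al., 2023), budgets of order $\sqrt T$ (Chzhen et al., 2023; Guo and Liu, 2025), and fast rates for non-degenerate relaxations (Chen et al., 2024; Xu, 2026).

These bounds compare the learner to $\mathrm{OPT}$, so none can be smaller than $\mathrm{OPT}-V^\star$. This gap can be of order $\mathrm{OPT}/\sqrt B$ (see Bumpensanti and Wang, 2020). For instance, take $d$ products, each with a stock $B$ and its own customers, who want $B$ units on average. Then $\mathrm{OPT}=dB$, yet each product leaves about $\sqrt B$ units unsold on average. This loss has nothing to do with learning.

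**Adaptive benchmarks.** When the model is known, finer benchmarks are well studied (Vera and Banerjee, 2021; Papadimitriou et al., 2021; Wang and Wang, 2022). The closest learning results rely on resets. Cheung and Li (2025) compete with the dynamic program of a one-resource conversion model over repeated episodes. Agarwal et al. (2024) do so for general monotone stochastic problems. These guarantees are sublinear in the number of episodes and are vacuous for a single episode, which is our setting. To our knowledge, no worst-case single-run guarantee below the gap of the relaxation was known for CBwK.

**Outline and main contributions.** Section 2 states the minimax rates (Theorem 1). They answer the question of Li and Stoltz for the benchmark $V^\star$, and are also tight in the dimension and in the number of contexts. The policy is described in Section 3 and analyzed in Section 4. Section 5 proves the lower bounds. Section 6 extends the policy to approximate planners and shows that the cost of planning is unavoidable.

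**Notation.** Vectors are in bold and are compared componentwise, and $\mathbf 1$ is the all-ones vector. We write $[n]=\{1,\dots,n\}$ and set $0/0=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 2 Learning Protocol and Main Result

### 2.1 Learning Protocol and Modeling Assumptions

The action set $\mathcal A$ and the context set $\mathcal X$ are finite. A no-op action $a_{\rm null}\in\mathcal A$ yields no reward and no cost. An *offer* is a pair $z=(a,x)$ with $a\ne a_{\rm null}$. It has a known reward $r(z)\in[0,1]$, known costs $\mathbf c(z)\in[0,1]^d$, and known features $\boldsymbol\varphi(z)\in\mathbb R^m$ with $\|\boldsymbol\varphi(z)\|\le1$. It converts, and is then called a *sale*, with probability
$$P(z)=\eta\big(\boldsymbol\varphi(z)^\top\boldsymbol\theta_\star\big),\qquad \eta(u)=1/(1+e^{-u}).$$
The unknown $\boldsymbol\theta_\star$ lies in a known compact convex set $\Theta$, whose largest norm is $\|\Theta\|$. Let $\kappa=\max_{z,\,\boldsymbol\theta\in\Theta}1/\eta'(\boldsymbol\varphi(z)^\top\boldsymbol\theta)$. Then $P\ge1/\kappa$, and $\kappa\le6$ when $\|\Theta\|\le1$.

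> **Box A: CBwK for a conversion model**
>
> The horizon $T\ge4$ and the budget $B\ge1$ are given. The context distribution $\nu$ may be known or unknown. In each round $t\in[T]$:
>
> 1. a fresh context $x_t\sim\nu$ is revealed;
> 2. the learner chooses $a_t$, and we write $z_t=(a_t,x_t)$;
> 3. unless $a_t=a_{\rm null}$, the learner sees $y_t\sim\mathrm{Ber}(P(z_t))$, earns $r(z_t)y_t$ and spends $\mathbf c(z_t)y_t$.
>
> A policy is *feasible* if $\sum_t\mathbf c(z_t)y_t\le B\mathbf 1$ almost surely.

**Policies: static vs. adaptive.** Let $V^\star$ be the largest expected reward of a feasible policy that knows $\nu$ and $P$. The regret of a feasible policy is
$$R_T=V^\star-\mathbb E\sum_{t\le T}r(z_t)y_t .$$

A *static policy* is a function $q\ge0$ on offers with $\sum_aq(a,x)\le1$ for all $x$. The remaining mass goes to $a_{\rm null}$. Write $\langle q,g\rangle=\sum_zq(z)g(z)$ and $f_\star(a,x)=\nu(x)P(a,x)$. The linear relaxation is
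$$\mathrm{OPT}=\max_q\big\{T\langle q,rf_\star\rangle:\ T\langle q,\mathbf cf_\star\rangle\le B\mathbf 1\big\}\ \ge\ V^\star ,$$
where the inequality follows from (2) below.

### 2.2 The Minimax Regret

Fix $T\ge4$, $B\ge1$, $m\ge1$, $K\ge2$ and $v\in[1,T]$. Consider all problems with horizon $T$, budget $B$, dimension $m$, $\|\Theta\|\le1$, at most $K$ contexts, at most $T^2$ resources, and $\mathrm{OPT}\le v$. A learner maps the known data of a problem to a feasible policy. Let $\mathfrak R$ be the infimum over learners of the supremum of $R_T$ over these problems.

**Theorem 1.** *Let $D=m^2$ if $\nu$ is known, and $D=m^2+\min\{K,\,v/B\}$ if it is unknown. Set*
$$\rho=\min\Big\{v,\ \ m\sqrt v+\Big(\frac DB\Big)^{1/4}v^{3/4}+\frac vB\Big\}.$$
*Then $\ \rho\lesssim\mathfrak R\lesssim\rho\,(\ln T)^{3/2}$.*

### 2.3 Discussion and Comparison to Existing Bounds

For a known $\nu$ and $v\ge m^2$, there are three regimes.

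| Budget | Minimax regret, up to logarithms |
|---|---|
| $B\le(v/m^2)^{1/3}$ | $v/B$ |
| $(v/m^2)^{1/3}\le B\le v/m^2$ | $\sqrt m\,v^{3/4}B^{-1/4}$ |
| $B\ge v/m^2$ | $m\sqrt v$ |

The middle rate is the geometric mean of the unconstrained regret $m\sqrt v$ and the gap $v/\sqrt B$ of the relaxation. For example, take $v=T$, $B\asymp\sqrt T$ and $m$ constant. Bounds of the form $(\mathrm{OPT}/B)\sqrt T$ are then linear in $T$. No comparison to $\mathrm{OPT}$ can give less than $T^{3/4}$. The true rate is $T^{5/8}$.

Not knowing $\nu$ is free while $K\le m^2$. Beyond that, the middle term grows as $K^{1/4}$, until it reaches $v/\sqrt B$ at $K=v/B$.

The upper bound is logarithmic in $d$ and does not depend on $|\mathcal A|$. The lower bounds use numbers of resources and actions that grow with $v$ and $m$. Theorem 1 thus concerns systems with many resources, and makes no claim of tightness for a fixed $d$.

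## 3 Description of the Adaptive Policy Considered

**Models and their dynamic programs.** A *model* is a function $f\ge0$ on offers with $\sum_x\max_af(a,x)\le1$. Playing a static policy $q$ for one round in model $f$ produces the sale $z$ with probability $q(z)f(z)$, and no sale with the remaining probability. The true model is $f_\star$.

A policy in model $f$ chooses a static policy in each round, based on past sales and on internal randomness. It is feasible if it only makes offers $z$ that are *affordable*, meaning $\mathbf c(z)\le\mathbf b$, where $\mathbf b$ is the remaining budget. The best expected reward over $k$ rounds satisfies $W_0^f=0$ and
$$
\begin{aligned}
W_k^f(\mathbf b)&=W_{k-1}^f(\mathbf b)+\max_q\big\langle q,fA^f_{k,\mathbf b}\big\rangle,\\
A^f_{k,\mathbf b}(z)&=r(z)+W_{k-1}^f\big(\mathbf b-\mathbf c(z)\big)-W_{k-1}^f(\mathbf b),
\end{aligned}\tag{1}
$$
where $q$ ranges over static policies supported on affordable offers. The value $W_k^f(\mathbf b)$ is non-decreasing in $k$ and $\mathbf b$, and $V^\star=W_T^{f_\star}(B\mathbf 1)$. The *Bellman policy* of $f$ plays a maximizer in (1) that puts no mass where $A^f_{k,\mathbf b}<0$. This definition makes sense for any function $f\ge0$.

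Let $\pi$ be feasible in model $f$ for horizon $T$ and budget $B\mathbf 1$, and let $\pi_1,\dots,\pi_T$ be the random static policies that it plays. Its *average* is $\bar q=\frac1T\sum_t\mathbb E\pi_t$, with expectations taken in model $f$. By the tower rule,
$$T\langle\bar q,rf\rangle=\text{expected reward of }\pi\text{ in model }f,\qquad T\langle\bar q,\mathbf cf\rangle\le B\mathbf 1.\tag{2}$$

**Confidence bounds.** The next lemma collects standard estimates. It is proved in Appendix A.

**Lemma 1.** *Suppose that in each round $t\le n$, where $n\le T$, the learner plays a static policy $q_t$ determined by the past. There are functions $0\le L_t\le U_t$, computed from rounds $1,\dots,t-1$, with the following properties. The events $\mathcal G_t=\{L_s\le f_\star\le U_s\text{ for all }s\le t\}$ satisfy $\mathbb P(\mathcal G_n)\ge1-2/T$, and*
$$\mathbb E\big[\mathbb 1_{\mathcal G_n}\,\mathcal E\big]\le E_T,\qquad\text{where}\quad\mathcal E=\sum_{t\le n}\Big\langle q_t,\big(\sqrt{U_t}-\sqrt{L_t}\big)^2\Big\rangle .$$
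*If $\nu$ is known, then $U_t$ is a model and $E_T\lesssim\kappa^2(1+\|\Theta\|)^3m^2\ln^3T$. Otherwise, $E_T$ has an additional term of order $|\mathcal X|\ln(|\mathcal X|T)\ln T$.*

> **Box B: Optimistic averaging, pessimistic commitment**
>
> **Parameter:** an exploration length $1\le n\le T/4$.
>
> **In rounds $t\le n$:**
>
> *Phase 0.* If some cumulative cost exceeds $B-1$, play $a_{\rm null}$ until round $T$.
>
> *Phase 1.* Compute $L_t$ and $U_t$. Among the models $f\le U_t$, let $f_t$ maximize $W_T^f(B\mathbf 1)$.
>
> *Phase 2.* Let $\bar q_t$ be the average of the Bellman policy of $f_t$, for the full horizon $T$ and the full budget $B\mathbf 1$. Play the static policy $q_t=\bar q_t\,f_t/U_t$.
>
> **In rounds $t>n$:**
>
> *Phase 3.* Follow the Bellman policy of $L=\max_{s\le n}L_s$, with the remaining horizon and budget.

The policy is feasible by construction. The maximizer $f_t$ exists by compactness. When $\nu$ is known, Lemma 2 below allows us to take $f_t=U_t$ and $q_t=\bar q_t$.

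Phase 2 uses the same upper confidence bound for rewards and for costs, an idea taken from Li and Stoltz (2022). Computation is discussed in Section 6.

## 4 Analysis of the Adaptive Policy

**Theorem 2.** *Let $\delta=n/T$ and $\Lambda=\ln(dT)$. For every problem of Box A, the policy of Box B satisfies*
$$R_T\le2\sqrt{\frac{E_TV^\star}{\delta}}+8V^\star\sqrt{\frac{\delta\Lambda}B}+12\,\frac{V^\star\Lambda}B+6 .$$

### 4.1 Two Properties of the Dynamic Program

The first property is an instance of the strong monotonicity studied by Guo et al. (2021).

**Lemma 2.** *Let $g\le f$ be models. The Bellman policy of $g$, run in model $f$ for $k$ rounds with budget $\mathbf b$, earns at least $W_k^g(\mathbf b)$ in expectation. In particular, $W_k^g\le W_k^f$.*

*Proof.* Its first static policy $q$ only charges offers with $A^g_{k,\mathbf b}\ge0$. By induction on $k$, it earns at least
$$W^g_{k-1}(\mathbf b)+\langle q,fA^g_{k,\mathbf b}\rangle\ge W^g_{k-1}(\mathbf b)+\langle q,gA^g_{k,\mathbf b}\rangle=W_k^g(\mathbf b).\qquad\square$$

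The second property says that any adaptive policy can be shrunk by a factor $1-\gamma$. The budget margin needed is of order $\sqrt{\gamma B}$, rather than $\sqrt B$.

**Lemma 3.** *Let $g\le f$ be models. Let $\pi$ be feasible in model $f$ for $(T,B\mathbf 1)$, with average $\bar q$. For $\gamma\in[\Lambda/B,1]$, set*
$$k=\lfloor(1-\gamma)T\rfloor,\qquad B'=(1-\gamma)B+\sqrt{2\gamma B\Lambda}+1 .$$
*Then $W_k^g(B'\mathbf 1)\ge k\langle\bar q,rg\rangle-1$.*

*Proof.* We build a policy for $k$ real rounds of model $g$ that maintains a virtual run of $\pi$ over $T$ rounds. Draw a uniform subset $I\subseteq[T]$ of size $k$.

- For $t\notin I$, simulate virtual round $t$ in model $f$.
- For $t\in I$, play $\pi_t$ in the next real round. If a sale occurs, report it to $\pi$. Otherwise, report a fictitious sale $z$ with probability $\pi_t(z)(f-g)(z)/(1-\langle\pi_t,g\rangle)$.

These last probabilities sum to at most one, because $\langle\pi_t,f\rangle\le1$. In both cases, $z$ is reported with probability $\pi_t(z)f(z)$. The virtual run therefore has the law of $\pi$ in model $f$, and it is independent of $I$. Hence the expected real reward is
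$$\sum_t\frac kT\,\mathbb E\langle\pi_t,rg\rangle=k\langle\bar q,rg\rangle.$$

Condition on the virtual run and fix a resource, with total virtual cost $C\le B$. Let $\gamma'=1-k/T\ge\gamma$. The virtual cost of the rounds outside $I$ is a sum of numbers in $[0,1]$, sampled without replacement, with mean $\gamma'C$. Chernoff's bound applies to such sums (Hoeffding, 1963, Theorem 4). So with probability at least $1-e^{-\Lambda}$, this cost is at least $\gamma'C-\sqrt{2\gamma'C\Lambda}$.

Every real sale is a virtual sale of a round in $I$. On this event the real cost is thus at most
$$(1-\gamma')B+\sqrt{2\gamma'B\Lambda}\le B'-1,$$
since the left side is non-increasing in $\gamma'\ge\Lambda/B$.

Now stop the policy as soon as a real cost exceeds $B'-1$. This makes it feasible for $B'\mathbf 1$. Stopping has probability at most $de^{-\Lambda}=1/T$, so it lowers the expected reward by at most $1$. $\square$

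### 4.2 Proof of Theorem 2

Set $\gamma=(\sqrt\delta+3\sqrt{\Lambda/B})^2$. The two middle terms of the bound sum to $\frac43(\gamma-\delta)V^\star$. Since $\delta\le1/4$, there is nothing to prove if $\gamma>1$. Assume $\gamma\le1$, and define $k$ and $B'$ as in Lemma 3.

We study the first $n$ rounds with Phase 0 switched off. This process coincides with the actual one on the event $\mathcal H$ defined below.

**First,** we control the costs of exploration. We have $q_tU_t=\bar q_tf_t$. So on $\mathcal G_t$, by (2),
$$\langle q_t,\mathbf cf_\star\rangle\le\langle\bar q_t,\mathbf cf_t\rangle\le(B/T)\mathbf 1 .$$
The event $\mathcal G_t$ is determined before round $t$. Hence the variables $\mathbb 1_{\mathcal G_t}c_i(z_t)y_t\in[0,1]$ have conditional means at most $B/T$. By Bernstein's inequality for martingales, their sum over $t\le n$ exceeds
$$C_0=\delta B+\sqrt{2\delta B\Lambda}+\Lambda$$
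with probability at most $e^{-\Lambda}$.

Let $\mathcal H$ be the event that $\mathcal G_n$ holds and that all $d$ exploration costs are at most $C_0$. Then $\mathbb P(\mathcal H)\ge1-3/T$. Moreover, since $\Lambda\ge1$,
$$B-B'=\delta B+(6-\sqrt2)\sqrt{\delta B\Lambda}+(9-3\sqrt2)\Lambda-1\ge C_0 .$$
So on $\mathcal H$, Phase 0 is never triggered, and Phase 3 starts with a budget of at least $B'\mathbf 1$.

**Second,** we introduce the certified rewards
$$\ell_t=\langle q_t,rL_t\rangle\in[0,1],\qquad\bar\ell=\frac1n\sum_{t\le n}\ell_t .$$
On $\mathcal G_t$, the true model is a candidate in Phase 1. Hence $\langle q_t,rU_t\rangle=W_T^{f_t}(B\mathbf 1)/T\ge V^\star/T$. The triangle inequality for the Euclidean norm with weights $q_t(z)r(z)$ gives, on $\mathcal G_n$,
$$\sqrt{n\bar\ell}\ge\sqrt{\delta V^\star}-\sqrt{\mathcal E},\qquad\text{hence}\qquad T\bar\ell\ge V^\star-2\sqrt{V^\star\mathcal E/\delta}.$$
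By Lemma 1, Jensen's inequality and $V^\star\le T$,
$$\mathbb E\big[\mathbb 1_{\mathcal H}\,T\bar\ell\,\big]\ge V^\star-3-2\sqrt{E_TV^\star/\delta}.\tag{3}$$

**Third,** we show that both parts of the run earn the certified reward. On $\mathcal G_t$, round $t\le n$ has conditional expected reward at least $\ell_t$. Therefore
$$\mathbb E\Big[\mathbb 1_{\mathcal H}\sum_{t\le n}r(z_t)y_t\Big]\ge\mathbb E\sum_{t\le n}\mathbb 1_{\mathcal G_t}r(z_t)y_t-\frac{3n}T\ge\delta\,\mathbb E\big[\mathbb 1_{\mathcal H}T\bar\ell\,\big]-1 .$$

For Phase 3, put $g_t=f_tL_t/U_t$. Then $g_t\le f_t$, $g_t\le L$ and $\langle\bar q_t,rg_t\rangle=\ell_t$. On $\mathcal H$ we have $L\le f_\star$. Also $k\le T-n$. By Lemma 2, applied twice, and by Lemma 3, the conditional expected reward of Phase 3 on $\mathcal H$ is at least
$$W^L_{T-n}(B'\mathbf 1)\ge W_k^{g_t}(B'\mathbf 1)\ge k\ell_t-1\ge(1-\gamma)T\ell_t-2 .$$
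This holds for each $t\le n$, hence also with $\bar\ell$ in place of $\ell_t$.

**Fourth,** we add the two parts. The expected total reward is at least $(1-\gamma+\delta)\,\mathbb E[\mathbb 1_{\mathcal H}T\bar\ell\,]-3$. By (3),
$$R_T\le(\gamma-\delta)V^\star+2\sqrt{E_TV^\star/\delta}+6.\qquad\square$$

### 4.3 Proof of the Upper Bound of Theorem 1

Suppose that $\nu$ is known, or that $K\le v/B$. Then $E_T\lesssim D\ln^3T$. Take
$$n=\big\lfloor T\min\{1/4,\ \sqrt{DB/v}\}\big\rfloor\ge1.$$
Theorem 2 gives
$$R_T\lesssim(\ln T)^{3/2}\Big(\sqrt{Dv}+(D/B)^{1/4}v^{3/4}+v/B\Big).$$
When $K\le v/B$ we have $\sqrt{Kv}\le(K/B)^{1/4}v^{3/4}$, so $\sqrt{Dv}$ may be replaced by $m\sqrt v$.

Suppose now that $\nu$ is unknown and $K>v/B$. The middle term of $\rho$ is then at least $v/\sqrt B$, and a comparison to $\mathrm{OPT}$ suffices. Appendix B carries it out with a standard dual policy. In all cases $R_T\le v$. $\square$

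### 4.4 Discussion on the Main Technical Novelties

Following an optimistic Bellman policy from the first round is dangerous. Its early decisions are irreversible, and they rest on estimates that will later be revised. Its average behaves better. It visits offers in the proportions of the whole planned trajectory, while spending at most $B/T$ per round in expectation.

The quantity $\ell_t$ then plays two roles. It bounds the reward of the current round from below. By Lemma 3, it also certifies an adaptive policy for the rest of the run. The value $\mathrm{OPT}$ never appears in the proof of Theorem 2.

## 5 Lower Bounds

In each construction, a sign vector $\boldsymbol\tau$ is drawn uniformly, and we bound the average regret. We use the following consequence of Pinsker's inequality.

**(T)** If flipping $\tau_i$ changes the law of some observations by at most $1/2$ in Kullback–Leibler divergence, whatever the other signs, then any guess of $\tau_i$ based on these observations errs with probability at least $1/4$.

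Each problem has an *idle* context, with zero rewards, costs and features. The other contexts have total probability at most $v/T$, so $\mathrm{OPT}\le v$. The set $\Theta$ is the unit ball.

### 5.1 A Gadget That Penalizes Changes of Mind

Let $Q$ be the power of two in $[2B,4B)$. Let $H$ be a $Q\times Q$ Hadamard matrix whose first row is all ones. For an integer $J\ge1$, put $N=JQ$. The *items* are the $N$ pairs $(j,e)\in[J]\times[Q]$, and $j$ is called the block of the item.

A *gadget* consists of the resources $(j,h,s)$ with $j\in[J]$, $2\le h\le Q$ and $s=\pm1$. Each sale carries a sign and an item.

- A sale of sign $+$ and item $(j,e)$ costs $(B/Q)(1+sH_{h,e})$ on each resource $(j,h,s)$, and nothing on other blocks.
- A sale of sign $-$ costs $B/N$ on every resource of the gadget.

All costs lie in $[0,1]$. Any $N$ sales with the same sign and distinct items use exactly the budget $B$. Mixing the two signs wastes capacity. This follows from the classical discrepancy bound for Hadamard matrices (see Spencer, 1985).

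**Lemma 4.** *Suppose that $S^+$ sales of sign $+$ and $S^-$ sales of sign $-$ fit within the budget. Then $S^++S^-\le N$. If $u=\min\{S^+,S^-\}\ge1$, then*
$$N-S^+-S^-\ge\max\{J,\sqrt{Ju}\}/\sqrt2 .$$

*Proof.* Some block contains $k\ge\lceil S^+/J\rceil$ sales of sign $+$. Let $\mathbf w\in\mathbb N^Q$ count them by item. The constraints of this block read
$$S^-/J+k+|(H\mathbf w)_h|\le Q\qquad(2\le h\le Q).\tag{4}$$
This gives the first claim, and also $Q-k\ge\lceil S^-/J\rceil$. Since $\mathbf w$ is an integer vector,
$$\sum_{h\ge2}(H\mathbf w)_h^2=Q\|\mathbf w\|^2-k^2\ge k(Q-k).$$
So some $h\ge2$ satisfies
$$(H\mathbf w)_h^2\ge k(Q-k)/Q\ge\tfrac12\min\{k,Q-k\}\ge\tfrac12\lceil u/J\rceil.$$
Substitute this in (4) and multiply by $J$. $\square$

### 5.2 Analysis for a Known Context Distribution

There is a single non-idle context, of probability $v/T$. The *main* actions have reward $1$ and features $\boldsymbol\sigma/\sqrt m$, with $\boldsymbol\sigma\in\{\pm1\}^m$. Let $\boldsymbol\theta_\star=\varepsilon\boldsymbol\tau/\sqrt m$ with $0<\varepsilon\le1$. The best conversion probability is $p=\eta(\varepsilon)\ge1/2$.

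Since $\eta'\ge1/6$ on $[-1,1]$, a main offer $z$ with signs $\boldsymbol\sigma$ satisfies
$$p-P(z)\ge\frac\varepsilon{3m}\,\#\{i:\sigma_i\ne\tau_i\}.\tag{5}$$
The divergence between $\mathrm{Ber}(\eta(u))$ and $\mathrm{Ber}(\eta(u'))$ is at most $(u-u')^2/8$. So flipping $\tau_i$ contributes a divergence of at most $\varepsilon^2/(2m^2)$ per main offer.

**First, the term $m\sqrt v$.** This is the usual hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Assume $m\le\sqrt v$. Take zero costs and $\varepsilon=m/\sqrt v$.

At most $v$ main offers are made in expectation, so (T) applies to the whole run. In each round, consider the action that would be played on the non-idle context. It is wrong in each coordinate with probability at least $1/4$. Here $a_{\rm null}$ counts as wrong in all coordinates, and it loses $p\ge\varepsilon/3$. By (5),
$$\mathfrak R\ge v\varepsilon/12=m\sqrt v/12.\tag{6}$$
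If $m>\sqrt v$, using only $\lfloor\sqrt v\rfloor$ coordinates gives $\mathfrak R\ge v/24$, which proves the lower bound of Theorem 1. We assume $m\le\sqrt v$ from now on.

**Second, the construction for the other two terms.** If $v/B<128m^2$, both terms are $\lesssim m\sqrt v$. So assume $v/B\ge128m^2$, and take $J=\lfloor v/(4Q)\rfloor$. Then
$$v/8\le N\le v/4,\qquad J\asymp v/B,\qquad J\ge4m^2.$$

Use $m$ gadgets, which makes at most $2mN\le T^2$ resources. A main action now consists of a sign vector $\boldsymbol\sigma$ and an item. In gadget $i$, it costs as a sale of sign $\sigma_i$ with that item. We add a *fallback* action, with reward $1/4$, zero costs and zero features. Finally, fix an integer $n\in[m^2,N/2]$ and set $\varepsilon=m/(2\sqrt n)$.

**Third, a regret decomposition.** Let $O$ and $S$ be the numbers of main offers and main sales. Let $G$ be the expected sum of $p-P(z_t)$ over main offers, so that $\mathbb ES=p\,\mathbb EO-G$. The expected reward is at most
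$$\mathbb ES+\frac{v-\mathbb EO}8=\frac v8+\Big(1-\frac1{8p}\Big)\mathbb ES-\frac G{8p}.$$

An informed policy offers the signs $\boldsymbol\tau$ with an unsold item until it has made $N$ sales, and then plays the fallback. It attains this expression with $G=0$ and $S=\min\{N,Z\}$, where $Z$ is binomial with mean $\mu=vp\ge2N$. The inequality $(y-a)_+\le y^2/(4a)$ gives
$$\mathbb E(N-Z)_+\le\frac{\mathrm{Var}(Z)}{4(\mu-N)}\le\frac12.$$

Let $S_i$ be the learner's number of main sales with $\sigma_i\ne\tau_i$. Using (5) and $S\le N$, we get
$$R_T+\frac12\ge\frac1m\sum_{i\le m}\mathbb E\mathcal L_i,\qquad\text{where}\quad\mathcal L_i=\frac34(N-S)+\frac\varepsilon{24}S_i\ge0.\tag{7}$$

**Fourth, an early mistake is costly whether or not it is corrected.** Guess $\tau_i$ by the majority value of $\sigma_i$ over the first $n$ main sales. Guess $+1$ if there is a tie, or if there are fewer than $n$ main sales.

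Every offer converts with probability at least $1/4$. So the history stopped at the $n$-th main sale, or at round $T$, contains at most $4n$ main offers in expectation. The divergence is at most $4n\varepsilon^2/(2m^2)=1/2$. By (T), the guess is wrong with probability at least $1/4$. When it is wrong, one of three cases occurs.

- If $S\le N/2$, then $\mathcal L_i\ge3N/8$.
- If $S_i\ge N/4$, then $\mathcal L_i\ge\varepsilon N/96$.
- Otherwise $S>n$, so $S_i\ge n/2$. Also $S-S_i\ge N/4\ge n/2$. Lemma 4, applied to gadget $i$, gives $\mathcal L_i\ge\frac38\max\{J,\sqrt{Jn}\}$.

By (6), $\mathfrak R+1/2\le7\mathfrak R$. Thus (7) yields
$$\mathfrak R\gtrsim\min\Big\{\frac{mN}{\sqrt n},\ \max\{J,\sqrt{Jn}\}\Big\}.$$
Both $n=m^2$ and $n=\lfloor mN/\sqrt J\rfloor$ lie in $[m^2,N/2]$, because $N\ge2J\ge8m^2$. The first choice gives $\mathfrak R\gtrsim J\asymp v/B$. The second gives
$$\mathfrak R\gtrsim\sqrt{mN}\,J^{1/4}\asymp\sqrt m\,v^{3/4}B^{-1/4}.\qquad\square$$

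### 5.3 Analysis for an Unknown Context Distribution

The bounds of Section 5.2 still apply. It remains to prove that $\mathfrak R\gtrsim(K'/B)^{1/4}v^{3/4}$, where $K'=\min\{K,v/B\}$.

Let $J_0\ge4$ be an absolute integer constant, to be chosen at the end. If $K'<24J_0$, the claim follows from Section 5.2. Otherwise, set
$$M=\Big\lfloor\frac{K'}{24J_0}\Big\rfloor,\qquad J=\Big\lfloor\frac v{6MQ}\Big\rfloor\ge J_0,\qquad N=JQ\asymp\frac vM .$$
The target is then $\mathfrak R\gtrsim M\sqrt N\,J^{1/4}$. If $N<J^{3/2}$, this quantity is at most $MJ\le v/B$, and we are done. So assume $N\ge J^{3/2}$, and put
$$t_0=\lfloor T/\sqrt J\rfloor,\qquad n=\frac{Nt_0}T\in\Big[\frac N{2\sqrt J},\frac N{\sqrt J}\Big],\qquad\varepsilon=\frac1{5\sqrt n}\le\frac15 .$$

**Construction.** There are $M$ markets, with disjoint contexts and resources, each with its own sign $\tau$. A market has a main context of probability $2N/T$. It also has two side contexts $s=\pm1$, of probabilities $2N(1+s\tau\varepsilon)/T$. All features vanish, so every offer converts with probability $1/2$. All offers in a market have reward $1$.

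An action consists of a sign and an item. On the main context, it costs as in the market's gadget. The market has two further resources, indexed by $s=\pm1$, which we measure in units of $B/(N(1+\varepsilon))$. A sale on side context $s$ uses one unit of resource $s$. A main sale of sign $-s$ uses $2\varepsilon$ units of it.

Let $Y^s$ count the sales on side context $s$, let $S^s$ count the main sales of sign $s$, and let $S=S^++S^-$. The two new constraints read
$$Y^s+2\varepsilon S^{-s}\le N(1+\varepsilon),\qquad s=\pm1.\tag{8}$$
In total there are $3M+1\le K$ contexts and at most $2MN\le T$ resources. The non-idle contexts have probability $6MN/T\le v/T$.

**Regret decomposition.** An informed policy makes up to $N$ main sales of sign $\tau$ with distinct items. It caps $Y^\tau$ at $\lfloor N(1+\varepsilon)\rfloor$ and $Y^{-\tau}$ at $\lfloor N(1-\varepsilon)\rfloor$. Each of these three counts is a binomial variable truncated at the integer part of its mean. So the policy earns at least $3N-6\sqrt N$ per market.

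For the learner, use (8) with $s=\tau$, together with $\mathbb EY^{-\tau}\le N(1-\varepsilon)$. Each market then contributes at least
$$\mathbb E\mathcal L-6\sqrt N,\qquad\text{where}\quad\mathcal L=N-S+2\varepsilon S^{-\tau}\ge0,$$
to the regret.

**Waiting and guessing are both costly.** Over the first $t_0$ rounds, flipping the sign of one market gives a divergence of
$$4n\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le12n\varepsilon^2<\frac12.$$
Guess $\tau$ by the majority sign of the market's main sales in these rounds. By (T), the guess is wrong with probability at least $1/4$. Condition on all signs, and on a history of length $t_0$ for which the guess is wrong.

The later rounds bring at most $N-n$ main sales in expectation. So if the history contains fewer than $n/2$ main sales, the conditional mean of $\mathcal L$ is at least $n/2$.

Otherwise $S^{-\tau}\ge n/4$. Then either $S\le N/2$, or $S^{-\tau}\ge N/4$, or both signs occur at least $n/4$ times. Using Lemma 4 in the last case, we get $\mathcal L\ge\min\{\varepsilon N/2,\sqrt{Jn/8}\}$.

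Since $N\ge J^{3/2}$, all these quantities are $\gtrsim\sqrt N\,J^{1/4}$. Hence $\mathbb E\mathcal L\ge c\sqrt N\,J^{1/4}$, where $c>0$ does not depend on $J_0$. Choose $J_0$ with $cJ_0^{1/4}\ge12$, and sum over the markets. This completes the proof of Theorem 1. $\square$

## 6 Extension to Approximate Planners, and Computational Complexity

The recursion (1) is sometimes easy to solve. If each context concerns a single product with unit costs, it splits into $d$ one-dimensional recursions. In general it has exponentially many states. We show that any approximate solver can replace it, and that the difficulty of planning cannot be avoided.

An *$\alpha$-planner*, for $\alpha\in(0,1]$, takes a model $f$ and returns a feasible policy with expected reward at least $\alpha W_T^f(B\mathbf 1)$ in that model.

**Theorem 3.** *Let $\nu$ be known. Given an $\alpha$-planner, there is a feasible policy whose regret against $\alpha V^\star$ exceeds the bound of Theorem 2 by at most $1$. Besides computing the confidence bounds, it uses $n$ calls to the planner and $\mathrm{poly}(T)$ simulated runs of the returned policies.*

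*Proof.* In Phase 2, use the average of the planner's policy for $U_t$. To sample from this average, simulate the policy up to a uniformly chosen round. The first two steps of Section 4.2 hold with $\alpha V^\star$ in place of $V^\star$.

In Phase 3, play $a_{\rm null}$ if $\gamma>1$ or if some remaining budget is below $B'$. Otherwise, draw $t$ uniformly from $[n]$. Let $\pi'$ be the policy built in Lemma 3 from the planner's $t$-th policy, with $f=U_t$ and $g=L_t$.

Define the advantage $A(z)$ as in (1), using the continuation values of $\pi'$ in model $g$. That is, $A(z)$ is $r(z)$, plus the value after the sale $z$, minus the value after no sale. Follow $\pi'$, but withhold any offer with $A(z)<0$ and report no sale in that case.

When $g\le f_\star$, we have $\langle q,f_\star A_+\rangle\ge\langle q,gA\rangle$ for every $q$. The induction of Lemma 2 then shows that the expected true reward is at least the value of $\pi'$ in model $g$, hence at least $k\ell_t-1$.

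Finally, $O(T^4)$ simulated runs give an estimate $\hat A$ with $\mathbb E|\hat A-A|\le1/T$. Since $A\,\mathbb 1_{\{\hat A\ge0\}}\ge A_+-|\hat A-A|$, using $\hat A$ costs at most $1$ overall. The rest of Section 4.2 is unchanged. $\square$

**Theorem 4.** *There is a constant $c>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time learner guarantees $R_T\le cT/\sqrt B$ on all sufficiently large problems with $T=16B^2$. This holds even with one context and a known $P\equiv1/2$.*

*Proof.* We adapt the Hadamard amplification of Charikar et al. (2011), and start from the same result of Guruswami (2004). It provides constants $\Delta$ and $\phi>0$ for which the following problem is NP-hard. The input is a family of four-element sets, in which each element belongs to between $1$ and $\Delta$ sets. One must distinguish two cases:

- (yes) some $\pm1$ coloring sums to zero on every set;
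- (no) every coloring has a non-zero sum on at least a fraction $\phi$ of the sets.

Pad the set-by-element incidence matrix with zeros to a $Q\times Q$ matrix $F$, where $Q$ is the smallest possible power of two. There are at least $Q/8$ sets. Take $B=Q/2$ and $T=4Q^2$.

The actions are the triples $(j,e,\sigma)\in[Q]\times[Q]\times\{\pm1\}$, each with reward $1$. Each block $j$ has two families of resources, indexed by $h$ and $s=\pm1$. On the resources of its block, the action costs
$$\frac{1+sH_{h,e}}2\quad(2\le h\le Q),\qquad\qquad\frac{1+s\sigma(HF)_{h,e}/\Delta}2\quad(1\le h\le Q).$$
A block holds at most $Q$ sales. In the yes case, selling each $(j,e)$ once, with the color of $e$, is feasible. The binomial estimate of Section 5.2 then gives $V^\star\ge Q^2-1/2$.

In the no case, consider a block with $Q-u$ sales. Let $\mathbf w$ and $\boldsymbol\chi$ be their unsigned and signed counts by element. Feasibility gives $\|H(\mathbf w-\mathbf 1)\|_\infty\le u$ and $\|HF\boldsymbol\chi\|_\infty\le\Delta u$. By orthogonality, $\|\mathbf w-\mathbf 1\|^2\le u^2$ and $\|F\boldsymbol\chi\|^2\le\Delta^2u^2$.

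So $\chi_e=\pm1$ for all but at most $u^2$ elements. Recoloring these elements arbitrarily yields a coloring that fails on at most $2\Delta^2u^2$ sets. Hence $u\ge c_0\sqrt Q$, with $c_0=\sqrt\phi/(4\Delta)$. No feasible run makes more than $Q^2-c_0Q^{3/2}$ sales.

We have $T/\sqrt B\asymp Q^{3/2}$. For small $c$ and large $Q$, Markov's inequality shows that in the yes case the learner exceeds $Q^2-c_0Q^{3/2}$ sales with probability at least $1/2$. Simulating the learner thus decides the problem with one-sided error. $\square$

In the example of Section 2.3, the statistical rate is therefore $T^{5/8}$, while polynomial time requires $T^{3/4}$ unless $\mathrm{NP}=\mathrm{RP}$.

## 7 Future Work

*First*, the gadget needs many resources. The joint dependence on $d$ and $B$ for moderate $d$ remains open, as does the rate when each offer uses few resources.

*Second*, our guarantees hold in expectation, the tuning uses the upper bound $v$, and we did not optimize the dependence on $\kappa$.

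*Third*, Lemma 3 relies on the fact that removing a sale preserves feasibility. Constraints of the form $\ge$ need another argument.

## A Confidence Bounds: Proof of Lemma 1

Sums involving $z_t$ range over the rounds in which an offer is made.

**Conversion probabilities.** We use Lemmas 1 and 2 of Li and Stoltz (2022), which adapt Faury et al. (2020), with regularization $m$ and confidence level $1-1/T$. Put
$$\Sigma_t=\kappa mI+\sum_{s\le t}\boldsymbol\varphi(z_s)\boldsymbol\varphi(z_s)^\top,\qquad\omega=\sqrt m\Big(\|\Theta\|+\frac12\Big)+\frac2{\sqrt m}\ln\Big(2^mT\Big(1+\frac T{4m^2}\Big)^{m/2}\Big).$$
For any sampling strategy, their projected maximum-likelihood estimates $\hat P_t$ satisfy, with probability at least $1-1/T$ and for all $t\ge1$ and all $z$,
$$|\hat P_t(z)-P(z)|\le\omega\sqrt{\kappa(\|\Theta\|+1/2)}\;\|\boldsymbol\varphi(z)\|_{\Sigma_t^{-1}}.$$
Moreover, $\sum_{t\le T}\|\boldsymbol\varphi(z_t)\|^2_{\Sigma_{t-1}^{-1}}\le2m\ln(1+T)$ always holds.

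Let $[\underline P_t,\overline P_t]$ be the interval obtained after $t-1$ rounds, intersected with $[0,1]$. For $t=1$, take $[0,1]$. Then, for a deterministic $\Gamma$,
$$\sum_{t\le T}(\overline P_t-\underline P_t)^2(z_t)\le\Gamma\lesssim\kappa(1+\|\Theta\|)^3m^2\ln^3T.\tag{9}$$

**Context distribution.** If $\nu$ is known, set $\underline\nu_t=\overline\nu_t=\nu$. Otherwise, set $\underline\nu_1=0$ and $\overline\nu_1=1$. For $t\ge2$, let $\hat\nu_{t-1}$ be the empirical distribution of the past contexts, and define
$$\sqrt{\overline\nu_t}=\sqrt{\hat\nu_{t-1}}+\xi_t,\qquad\sqrt{\underline\nu_t}=\big(\sqrt{\hat\nu_{t-1}}-\xi_t\big)_+,\qquad\xi_t^2=\frac{\ln(2|\mathcal X|T^2)}{t-1}.$$
The divergence between $\mathrm{Ber}(p')$ and $\mathrm{Ber}(p)$ is at least $(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound and a union bound, all these intervals contain $\nu$ with probability at least $1-1/T$.

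**Conclusion.** Set $U_t=\overline\nu_t\overline P_t$ and $L_t=\underline\nu_t\underline P_t$. Then $\mathbb P(\mathcal G_n)\ge1-2/T$.

Define $\zeta_t=\max\{|\sqrt{\overline\nu_t}-\sqrt\nu|,\,|\sqrt{\underline\nu_t}-\sqrt\nu|\}$. Since $P\ge1/\kappa$ is known, we may raise $\overline P_t$ and $\underline P_t$ to $1/\kappa$ wherever they are smaller. This preserves both the coverage and (9). Then, always,
$$\big(\sqrt{U_t}-\sqrt{L_t}\big)^2\le8\zeta_t^2+2\kappa\,\nu\,(\overline P_t-\underline P_t)^2 .$$

Pair this inequality with $q_t$, sum over $t$ and take expectations. The quantity $\langle q_t,\nu(\overline P_t-\underline P_t)^2\rangle$ is the conditional mean of the $t$-th term of (9). So the second term contributes at most $2\kappa\Gamma$.

The first term vanishes when $\nu$ is known. Otherwise $\zeta_1\le1$. For $t\ge2$, we have $\mathbb E(\sqrt{\hat\nu_{t-1}(x)}-\sqrt{\nu(x)})^2\le1/(t-1)$, so $\mathbb E\zeta_t(x)^2\le4\xi_t^2$. The first term therefore contributes $O(|\mathcal X|\ln(|\mathcal X|T)\ln T)$. $\square$

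## B A Dual Policy for Many Contexts of Unknown Distribution

The policy below is a variant of the exponential-weights policy of Agrawal and Devanur (2016). It uses neither $\nu$ nor the size of $\mathcal X$.

**Lemma 5.** *If $\mathrm{OPT}\le v$ and $B\le T$, there is a feasible policy with*
$$\mathrm{OPT}-\mathbb E\sum_tr(z_t)y_t\le\sqrt{\kappa\Gamma v}+3v\sqrt{\ln(1+d)/B}+v/B+1 .$$

A budget $B>T$ may be replaced by $T$ without changing the problem, and $v/\sqrt T\le\sqrt v$. The lemma thus covers the remaining case of Section 4.3.

*Proof.* Let $\beta=\sqrt{\ln(1+d)/B}$. The claim is trivial if $\beta>1$, so assume $\beta\le1$. Let $\mathbf C_t$ be the vector of cumulative costs, and set
$$\Phi_t=\frac v{\beta B}\ln\Big(1+\sum_{i\le d}e^{\beta(C_{t,i}-tB/T)}\Big).$$
Let $\boldsymbol\lambda_t$ be the gradient of $\Phi_{t-1}$ with respect to $\mathbf C_{t-1}$. Then $\Phi_0=\beta v$, $\Phi_t\ge0$ and $\|\boldsymbol\lambda_t\|_1\le v/B$.

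In round $t$, make the offer that maximizes $\overline P_t\,(r-\boldsymbol\lambda_t^\top\mathbf c)$ at $x_t$, provided this maximum is positive. Otherwise play $a_{\rm null}$. Stop for good once a cost exceeds $B-1$.

Write $r_t$, $\mathbf c_t$ and $w_t$ for the reward, the costs and the width $\overline P_t-\underline P_t$ at $z_t$. All three are zero if no offer is made. We use $\ln(1+u)\le u$, the bound $e^u\le1+u+u^2$ for $u\le1$, and $\boldsymbol\lambda_t^\top\mathbf c_t\le r_t$. They give
$$\Phi_t-\Phi_{t-1}\le\boldsymbol\lambda_t^\top\mathbf c_ty_t-\|\boldsymbol\lambda_t\|_1B/T+\beta r_ty_t+\beta v/T .$$

Suppose that the intervals of round $t$ contain $P$. Comparing with an optimal static policy, we obtain
$$\mathbb E\big[(r_t-\boldsymbol\lambda_t^\top\mathbf c_t)y_t+r_tw_t\ \big|\ \text{past}\big]\ge\mathrm{OPT}/T-\|\boldsymbol\lambda_t\|_1B/T .$$

Let $T'$ be the first round after which a cost exceeds $B-1$ or the next intervals miss $P$, with $T'=T$ if there is none. Combine the two displays and sum up to this stopping time:
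$$(1+\beta)\,\mathbb E\sum_{t\le T'}r_ty_t+\mathbb E\sum_{t\le T'}r_tw_t\ge\mathbb E\Big[\frac{T'}T\mathrm{OPT}+\Phi_{T'}\Big]-2\beta v .$$

If a cost exceeds $B-1$ at time $T'$, then $\Phi_{T'}\ge v(1-T'/T)-v/B$. The intervals fail with probability at most $1/T$. So the right side is at least $\mathrm{OPT}-v/B-1-2\beta v$.

Finally, feasibility gives $\mathbb E\sum_tr_ty_t\le v$, hence $\mathbb E\sum_tr_t\le\kappa v$. By the Cauchy–Schwarz inequality and (9), $\mathbb E\sum_tr_tw_t\le\sqrt{\kappa\Gamma v}$. Rearranging proves the lemma. $\square$
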